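# Random Projection with Exact Filtering: Every Finite Metric Embeds Isometrically in a $p$-Normed Space of Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity search often begins by mapping objects to short vectors, so that nearness can be read from the difference of two vectors. If differences are measured by a norm, false positives are unavoidable: some $n$-point metrics need $n^{\Omega(1/\alpha)}$ dimensions for distortion $\alpha$, whichever norm is chosen. We show that this barrier is caused by convexity. For every fixed $0<p<1$, every $n$-point metric embeds *isometrically* into a $p$-normed space of dimension $O((\log n)^{1/(1-p)})$. The embedding is a landmark based representation followed by a random projection, and the unit ball is a linear image of an $\ell_p$ ball. We prove that the exponent $1/(1-p)$ is optimal, and we determine the tradeoff between dimension and distortion, for distortions up to $\log n$, within powers of $\log\log n$. We also show that hashing can be no better than a linear scan in $p$-normed spaces, even when the approximation factor is polynomial in the dimension.

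## Introduction

Random projection shortens the vectors that a search algorithm handles, at the risk of making far objects look near. Lin et al. (2012) proposed to remove these false positives by compressed sensing. They describe each object by weights on nearby landmarks, project the weights at random, and regard near duplicates as pairs whose difference lies in a small $\ell_p$ ball with $p\le1$. Their analysis starts from sparse differences and does not say which geometry survives the landmark step. We ask what such a scheme can achieve in principle. Which distances can it represent without false positives, and in how many dimensions?

A linear image of an $\ell_p$ ball is the unit ball of a *$p$-norm*. This is a positive definite, absolutely homogeneous function with
$$\|u+v\|^p\le\|u\|^p+\|v\|^p .$$
For $p=1$ it is a norm. For $p<1$ it satisfies the triangle inequality up to the factor $2^{1/p-1}$, which tends to $1$ as $p\to1$. A map $f$ from a metric space $(M,d)$ has *distortion* at most $\alpha$ if, after scaling,
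$$d(x,y)\le\|f(x)-f(y)\|\le\alpha\, d(x,y)\qquad(x,y\in M).$$
Let $k_p(n,\alpha)$ be the least $k$ such that every $n$-point metric has such a map into some $k$-dimensional $p$-normed space.

Johnson and Lindenstrauss (1984) asked whether $k_1(n,O(1))=O(\log n)$. The answer is strongly negative: $k_1(n,\alpha)\ge n^{\Omega(1/\alpha)}$ (Matoušek 1996). Our main result is that the picture changes for every $p<1$. For fixed $p\in(0,1)$, large $n$, and all $1\le\alpha\le\ln n$,
$$c_p\,\frac{\ln n}{\ln\ln n}\Big(\frac{\ln n}{\alpha\ln\ln n}\Big)^{\frac p{1-p}}\ \le\ k_p(n,\alpha)\ \le\ C_p\,\ln n\,\Big(\frac{\ln n}{\alpha}\Big)^{\frac p{1-p}}. \tag{1}$$
In particular,
$$k_p(n,1)=(\log n)^{\frac1{1-p}+o(1)} .$$
Thus relaxing the triangle inequality of the target by any fixed factor $1+\epsilon$ lowers the dimension needed for exact representation from linear to polylogarithmic. For $p=1/2$, a single ball in $O(\log^2n)$ dimensions is an exact filter at all radii: its dilation by $R$ contains $f(x)-f(y)$ if and only if $d(x,y)\le R$.

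The main tool is a strengthening of Bourgain's embedding theorem. With the same $O(\log n)$ Lipschitz constant, it controls the transportation cost of all sparse signed measures, and not only the distances between pairs.

The next section reviews earlier work. We then present the embedding and its analysis, prove the lower bounds for dimension and for hashing, and conclude.

## Related Work

Metric dimension reduction is well understood for norms; see the survey of Naor (2018). Bourgain (1985) embedded every $n$-point metric in Euclidean space with distortion $O(\log n)$, and random projection then gives dimension $O(\log n)$. For $\alpha\le\log n$, dimension $n^{O(1/\alpha)}\log n$ suffices (Johnson, Lindenstrauss, and Schechtman 1987; Matoušek 1996). Dimension $\Omega(n)$ is necessary for fixed $\alpha<2$ (Arias-de-Reyna and Rodríguez-Piazza 1992). Altschuler and Tikhomirov (2025) settled the range $\alpha=\Omega(\log n)$. Naor (2021) showed that every bounded degree expander needs dimension $n^{\Omega(1/\alpha)}$. The spectral inequality behind this result underlies data-dependent hashing for general norms (Andoni et al. 2018).

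For $p<1$ we know of no earlier upper bound beyond those inherited from norms. Two lower bounds follow from standard facts. A volume argument gives $k_p(n,O(1))=\Omega_p(\log n)$. Also, by Carathéodory's theorem a $k$-dimensional $p$-norm is within a factor $(k+1)^{1/p-1}$ of a norm, so the bounds for norms give $k_p(n,O(1))\ge(\log n)^{p/(1-p)-o(1)}$. According to (1), the truth is essentially the product of these two bounds.

Our proofs use several known ideas. Random priority orders and telescoping of ball growth come from Calinescu, Karloff, and Rabani (2001) and Fakcharoenphol, Rao, and Talwar (2004). Weighting scales by local growth is the idea of measured descent (Krauthgamer et al. 2005), and our landmark weights are related to the partitions of unity of Lee and Naor (2005). The projection step uses the restricted isometry property (Candès and Tao 2005) and Maurey's sampling argument (Pisier 1981). The benefit of $p<1$ is familiar in compressed sensing (Chartrand 2007; Foucart et al. 2010). Sparse recovery in transportation cost was studied on grids by Indyk and Price (2011) and Backurs et al. (2015). Our target space is a random quotient of the Lipschitz free $p$-space (Albiac et al. 2020). The dimension lower bound combines a union bound over discretized embeddings of a random graph, as in Altschuler and Tikhomirov (2025), with an argument in the style of sample compression (Littlestone and Warmuth 1986).

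## Algorithm

The construction has three stages. The first maps the metric to Euclidean space using landmarks at all scales. The second applies a Gaussian projection. The third defines the $p$-norm.

Throughout, $(M,d)$ has $n\ge3$ points and
$$L=\ln n,\qquad \kappa=\frac p{1-p}.$$
We write $B(x,t)$ for a closed ball, $|\cdot|_q$ for the entrywise $\ell_q$ (quasi-)norm of a vector or matrix, and $C$ for absolute constants that may change from line to line.

A vector $g\in\mathbb R^M$ is *balanced* if its entries sum to zero. Its *transportation norm* is
$$\|g\|_T=\max\Big\{\sum_xg(x)F(x)\ :\ F:M\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$
For a pair $e=(x,y)$ of distinct points, the *atom* $m_e=(\delta_x-\delta_y)/d(x,y)$ has $\|m_e\|_T=1$. For a vector valued map $\psi$ on $M$, we put $\psi[g]=\sum_xg(x)\psi(x)$.

### Landmark Based Representation

Every point of $M$ serves as a landmark, and the kernel bandwidth adapts to the local growth of balls. Let $V(x,t)=\ln|B(x,t)|$. For $i\in\mathbb Z$ and $r=2^i$, define
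$$\beta_i(x)=\frac1r\int_r^{2r}\big(V(x,t+5r)-V(x,t)\big)\,dt,\qquad G_i(x)=V(x,8r)-V(x,r/2).$$
Monotonicity of $V$ and telescoping give
$$V(x,6r)-V(x,2r)\le\beta_i(x)\le G_i(x),\qquad\sum_iG_i(x)\le4L. \tag{2}$$
Let $\chi(t)=\min\{1,\max\{0,5-t\}\}$. We represent $x$ at scale $i$ by the unit vector $v_{i,x}=u_{i,x}/|u_{i,x}|_2\in\mathbb R^M$, where
$$u_{i,x}(a)=\chi\big(d(x,a)/r\big)\,e^{-\beta_i(x)d(x,a)/r}. \tag{3}$$
This vector is supported in $B(x,5r)$.

**Lemma 1.** *If $\epsilon=d(x,y)/2^i\le1/2$, then*
$$|\beta_i(x)-\beta_i(y)|\le\epsilon G_i(x),\qquad|v_{i,x}-v_{i,y}|_2\le32\epsilon\Big(G_i(x)+\sqrt{G_i(x)}\Big).$$

*Proof.* We omit the index $i$ and write $G=G_i(x)$ and $\beta=\beta_i(x)$. Since $V(x,t-\epsilon r)\le V(y,t)\le V(x,t+\epsilon r)$, for $b\ge r$ we have
$$\Big|\int_b^{b+r}\big(V(y,t)-V(x,t)\big)dt\Big|\le\epsilon r\big(V(x,b+3r/2)-V(x,b-r/2)\big).$$
Adding the cases $b=r$ and $b=6r$ proves the first claim.

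The second claim is trivial if $\epsilon G\ge1/8$, so assume otherwise. Write (3) as $u_x=\chi_xE_x$, where $E_x$ is the exponential factor. Both $\chi_x$ and $\chi_y$ vanish outside $B(x,6r)$. On this ball, the first claim shows that the exponents of $E_x$ and $E_y$ differ by at most $7\epsilon G+\epsilon\beta\le8\epsilon G<1$. Hence $|E_y-E_x|\le16\epsilon GE_x$ and $E_y\le3E_x$ there.

The function $\chi_y-\chi_x$ is bounded by $\epsilon$ and supported in $S=B(x,6r)\setminus B(x,3r)$. We have $|u_x|_2^2\ge|B(x,2r)|e^{-4\beta}$, and (2) gives $|S|\le(e^\beta-1)|B(x,2r)|$. Therefore
$$\sum_{a\in S}E_x(a)^2\le|S|e^{-6\beta}\le(e^\beta-1)e^{-2\beta}|u_x|_2^2\le G|u_x|_2^2 .$$
From $u_y-u_x=\chi_x(E_y-E_x)+(\chi_y-\chi_x)E_y$ we get
$$|u_y-u_x|_2\le(16\epsilon G+3\epsilon\sqrt G)\,|u_x|_2 .$$
Finally, $|v_x-v_y|_2\le2|u_x-u_y|_2/|u_x|_2$. □

We join consecutive scales and pass to rank one matrices:
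$$w_{i,x}=v_{i,x}\otimes v_{i+1,x},\qquad W_{i,x}=w_{i,x}w_{i,x}^\top .$$
A point may use many landmarks, but a combination of $t$ of these matrices has rank at most $t$. Low rank will play the role of sparsity.

It remains to weight the scales. Put
$$b_i(x)=\sqrt L+\sum_{l=i-2}^{i+2}\beta_l(x).$$
By (2), $\beta_l(x)\ge V(x,2^{l+2})-V(x,2^{l+1})$. Summing over $l$ gives
$$b_i(x)\ge\max\{1,\,G_i(x),\,G_{i+1}(x)\}. \tag{4}$$
For $j\in\mathbb Z$ let $\theta_j(b)=\max\{0,1-|\log_2b-j|\}$. These functions sum to $1$. At most two are nonzero at any $b$, and those have $b/2<2^j<2b$. Define the vector
$$z(b)=\Big(\sqrt{L/2^j}\ \theta_j(b)\Big)_{j\in\mathbb Z}.$$
Then $|z(b)|_2^2\le2L/b$. Also $z$ is continuous and piecewise smooth with $|z'(b)|_2\le3\sqrt L\,b^{-3/2}$, so it is $3$-Lipschitz on $[\sqrt L,\infty)$.

Choose $i_0$ so that $11\cdot2^{i_0}$ is below the least nonzero distance, and $i_1$ so that $2^{i_1}$ is at least the diameter. The representation of $x$ is
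$$\psi(x)=330\,\Big(2^i\,z(b_i(x))\otimes W_{i,x}\Big)_{i_0\le i<i_1}. \tag{5}$$

**Theorem 2.** *There is an absolute constant $C_0\ge1$ such that*

*(i) $|\psi(x)-\psi(y)|_2\le C_0L\,d(x,y)$ for all $x,y\in M$;*

*(ii) if $1\le t\le e^{\sqrt L}$ and $g$ is balanced with at most $t$ nonzero entries, then $\|g\|_T\le\sqrt t\,|\psi[g]|_2$.*

The case $t=2$ is Bourgain's theorem.

*Proof.* (i) Let $\eta=d(x,y)$. Since $|W_{i,x}|_2=1$ and $|z(b_i(x))|_2^2\le2\sqrt L$, the scales with $2^i<8\eta$ contribute at most $C\sqrt L\,\eta^2$ to $|\psi(x)-\psi(y)|_2^2$.

Now let $\epsilon=\eta/2^i\le1/8$, and put $\Gamma_i=\sum_{l=i-2}^{i+2}G_l(x)$. By (2), $\sum_i\Gamma_i\le20L$. We have
$$|W_{i,x}-W_{i,y}|_2\le2|v_{i,x}-v_{i,y}|_2+2|v_{i+1,x}-v_{i+1,y}|_2 .$$
So Lemma 1 and (4) give
$$|z(b_i(x))|_2^2\,|W_{i,x}-W_{i,y}|_2^2\le\frac{C\epsilon^2L}{b_i(x)}\sum_{l=i}^{i+1}\big(G_l(x)^2+G_l(x)\big)\le C\epsilon^2L\Gamma_i .$$
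Lemma 1 at the scales $i-2,\dots,i+2$ gives $|b_i(x)-b_i(y)|\le4\epsilon\Gamma_i$, and hence $|z(b_i(x))-z(b_i(y))|_2\le12\epsilon\Gamma_i$. Scale $i$ therefore contributes at most $C\eta^2(L\Gamma_i+\Gamma_i^2)$. The sum over $i$ is at most $C\eta^2L^2$.

(ii) Assume $g\neq0$, let $U$ be its support, and let $F$ be 1-Lipschitz.

*Choosing an order.* Given an ordering of $U$, call $(x,i)\in U\times\mathbb Z$ *active* if the first point of $U\cap B(x,2^{i+5})$ lies outside $B(x,2^i)$. For a uniformly random ordering, this has probability
$$1-\frac{|U\cap B(x,2^i)|}{|U\cap B(x,2^{i+5})|}\le\ln\frac{|U\cap B(x,2^{i+5})|}{|U\cap B(x,2^i)|}.$$
The sum over $i$ is at most $5\ln t$. We fix an ordering with at most $5t\ln t\le5t\sqrt L$ active pairs.

*Decomposing $F$.* Let $\rho_i(a)$ be the first point of $U\cap B(a,6\cdot2^i)$, when this set is nonempty. If $x\in U$ and $v_{i,x}(a)\ne0$, then
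$$B(x,2^i)\subseteq B(a,6\cdot2^i)\subseteq B(x,11\cdot2^i). \tag{6}$$
For $x\in U$ we may thus define $F_i(x)=\sum_av_{i,x}(a)^2F(\rho_i(a))$. On $U$, the function $F_{i_0}$ equals $F$ and $F_{i_1}$ is constant.

Let $A_i$ be the following diagonal matrix indexed by $M\times M$. Its entry at $(a,a')$ is $F(\rho_i(a))-F(\rho_{i+1}(a'))$ if $w_{i,x}(a,a')\neq0$ for some $x\in U$, and is zero otherwise. Then
$$F_i(x)-F_{i+1}(x)=\operatorname{tr}(A_iW_{i,x})\qquad(x\in U).$$
By (6), the entries of $A_i$ are at most $33\cdot2^i$ in absolute value. If $(x,i)$ is not active, then (6) shows that on the support of $w_{i,x}$, both $\rho_i(a)$ and $\rho_{i+1}(a')$ equal the first point of $U\cap B(x,2^{i+5})$. In that case $A_iW_{i,x}=0$.

*Using the rank.* Let $R_{ij}=\sum_xg(x)\theta_j(b_i(x))W_{i,x}$. Let $c_{ij}$ be the number of $x\in U$ such that $(x,i)$ is active and $\theta_j(b_i(x))>0$. Then $A_iR_{ij}$ has rank at most $c_{ij}$. Every square matrix $Y$ satisfies $|\operatorname{tr}Y|\le\sqrt{\operatorname{rank}Y}\,|Y|_2$. Since $g$ is balanced, we obtain
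$$\sum_xg(x)F(x)=\sum_{i,j}\operatorname{tr}(A_iR_{ij})\le33\sum_{i,j}2^i\sqrt{c_{ij}}\,|R_{ij}|_2\le\frac1{10}\Big(\sum_{i,j}\frac{2^jc_{ij}}L\Big)^{1/2}|\psi[g]|_2 .$$
The last step is the Cauchy–Schwarz inequality with $|\psi[g]|_2^2=330^2\sum_{i,j}4^i(L/2^j)|R_{ij}|_2^2$. Finally, by (2),
$$\sum_{i,j}2^jc_{ij}\le4\sum_{(x,i)\text{ active}}b_i(x)\le4\big(5t\sqrt L\cdot\sqrt L+20tL\big)=100\,tL .$$
Maximizing over $F$ proves (ii). □

### Random Projection

We use the standard bound on the singular values of a Gaussian matrix.

**Theorem 3.** *(Davidson and Szarek 2001) Let $P$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. For a fixed subspace of dimension at most $k/16$, with probability at least $1-2e^{-k/32}$, every vector $u$ in it satisfies $\frac12|u|_2\le|Pu|_2\le2|u|_2$.*

Projection creates new linear relations among the atoms. The next lemma shows that in any such relation, the error left by the $s$ largest terms is controlled by the remaining coefficients.

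**Lemma 4.** *Let $s\ge1$ be an integer and let $\sigma\ge1$. Let $\psi$ be a $\sigma$-Lipschitz map from $M$ to a Euclidean space such that $\|g\|_T\le\sqrt{6s}\,|\psi[g]|_2$ for all balanced $g$ with at most $6s$ nonzero entries. Let $P$ be as in Theorem 3 with $k=\lceil256sL\rceil$, and put $f=P\psi$.*

*With probability at least $1-2n^{-2s}$ the following holds. Whenever $f[m_{e_0}]=\sum_e\lambda_ef[m_e]$ and $H$ indexes the $s$ largest values of $|\lambda_e|$,*
$$\Big\|m_{e_0}-\sum_{e\in H}\lambda_em_e\Big\|_T\le11\sigma\sum_{e\notin H}|\lambda_e| .$$

*Proof.* Apply Theorem 3 with a union bound over at most $n^{6s}$ supports. With the stated probability,
$$\tfrac12|\psi[g]|_2\le|f[g]|_2\le2|\psi[g]|_2$$
for all $g$ with at most $6s$ nonzero entries. In particular $|f[m_e]|_2\le2\sigma$ for every $e$.

Let $g=m_{e_0}-\sum_{e\in H}\lambda_em_e$ and $\Lambda=\sum_{e\notin H}|\lambda_e|$. Draw $e_1,\dots,e_s\notin H$ independently with probabilities $|\lambda_e|/\Lambda$, and put
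$$g'=\frac\Lambda s\sum_{l=1}^s\operatorname{sign}(\lambda_{e_l})\,m_{e_l}.$$
If $\Lambda=0$, put $g'=0$. Then $\mathbb Ef[g']=f[g]$, and independence gives $\mathbb E|f[g-g']|_2^2\le4\sigma^2\Lambda^2/s$. Fix an outcome with $|f[g-g']|_2\le2\sigma\Lambda/\sqrt s$. The vector $g-g'$ has at most $4s+2\le6s$ nonzero entries, so
$$\|g\|_T\le\|g'\|_T+\|g-g'\|_T\le\Lambda+\sqrt{6s}\cdot\frac{4\sigma\Lambda}{\sqrt s}\le11\sigma\Lambda .\qquad\square$$

### Filtering with an $\ell_p$ Ball

Let $X\subseteq\mathbb R^k$ be the span of the projected atoms, and define
$$\|u\|=\min\Big\{|\lambda|_p\ :\ u=\sum_e\lambda_ef[m_e]\Big\}. \tag{7}$$
This is a quotient of a finite dimensional $\ell_p$ space, so it is a $p$-norm on $X$. After a translation, $f$ takes its values in $X$.

The assumption $p<1$ enters through one inequality. If $H$ indexes the $s$ largest values of $|\lambda_e|$, then
$$\sum_{e\in H}|\lambda_e|+s^{1/\kappa}\sum_{e\notin H}|\lambda_e|\le|\lambda|_p . \tag{8}$$
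To see this, scale so that $|\lambda|_p=1$ and sort the absolute values as $\lambda_1\ge\lambda_2\ge\cdots$. Then $j\lambda_j^p\le1$, so $j^{1/\kappa}\lambda_j=(j\lambda_j^p)^{1/\kappa}\lambda_j^p\le\lambda_j^p$. Summing over $j$ gives (8). The first sum in (8) has coefficient exactly $1$, which is why no distortion is needed.

**Algorithm 1** Embedding a metric into a $p$-normed space

1. Input: a metric $(M,d)$, an exponent $p\in(0,1)$, and a distortion $\alpha\in[1,L]$.
2. Compute the landmark representation $\psi$ by (3) and (5).
3. Set $s=\lceil(11C_0L/\alpha)^\kappa\rceil$ and $k=\lceil256sL\rceil$.
4. Draw a Gaussian matrix $P$ with $k$ rows and put $f=P\psi$.
5. Return $f$ and the $p$-norm (7).

**Theorem 5.** *Let $0<p<1$, let $n$ be large in terms of $p$, and let $1\le\alpha\le L$. With probability at least $1-2n^{-2}$, the output of Algorithm 1 satisfies*
$$d(x,y)/\alpha\le\|f(x)-f(y)\|\le d(x,y)\qquad\text{for all }x,y\in M.$$
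*Hence $k_p(n,\alpha)\le C_pL(L/\alpha)^\kappa$. In particular, every $n$-point metric embeds isometrically into a $p$-normed space of dimension $O_p((\log n)^{1/(1-p)})$.*

*Proof.* For large $n$ we have $6s\le e^{\sqrt L}$. By Theorem 2, Lemma 4 applies with $\sigma=C_0L$. Let $e_0=(x,y)$. The representation by a single atom gives $\|f[m_{e_0}]\|\le1$.

Conversely, let $f[m_{e_0}]=\sum_e\lambda_ef[m_e]$. We have $11\sigma\le\alpha s^{1/\kappa}$ by the choice of $s$. Lemma 4 and (8) give
$$1=\|m_{e_0}\|_T\le\sum_{e\in H}|\lambda_e|+11\sigma\sum_{e\notin H}|\lambda_e|\le\alpha|\lambda|_p .$$
Thus $\|f[m_{e_0}]\|\ge1/\alpha$. Multiplying by $d(x,y)$ completes the proof. □

For the finitely many smaller $n$, the dimension bound follows by enlarging $C_p$. Indeed, $M$ embeds isometrically in $\ell_\infty^n$, and every norm is a $p$-norm.

## Lower Bounds

### Optimality of the Dimension

The hard metric contains far pairs $x,y$ with many random neighbors. We find a few differences between neighbors of $x$ and neighbors of $y$ whose sum nearly equals a sum of edge vectors from elsewhere in the graph. This writes $f(x)-f(y)$ as a short combination of edge vectors. The following pigeonhole lemma supplies the coincidence.

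Let $\Omega=[m]^2$. For $h:[m]\to\{-K,\dots,K\}^k$ and a pair $e=(u,u')\in\Omega$, write $h(e)=h(u)-h(u')$. Let $I=(I_1,\dots,I_s)$ consist of $s$ lists, each of $m-1$ pairs. The *test* $\mathcal T(h,I)$ is the set of all $(e_1,\dots,e_s)\in\Omega^s$ for which there are a nonempty $J\subseteq[s]$ and pairs $e_i'\in I_i$ with
$$\sum_{i\in J}h(e_i)=\sum_{i\in J}h(e_i'). \tag{9}$$

**Lemma 6.** *For every $h$ and every product distribution $\nu=\nu_1\times\dots\times\nu_s$ on $\Omega^s$, there are lists $I_i$ taken from the support of $\nu_i$ such that*
$$\nu(\mathcal T(h,I))\ge1-(4sK+1)^k/m^s .$$

*Proof.* Draw $e_{i,1},\dots,e_{i,m}$ from $\nu_i$, all independently. Call $j\in[m]^s$ *lonely* if no other index vector gives the same value of $\sum_ih(e_{i,j_i})$. The sum takes at most $(4sK+1)^k$ values, so there are at most that many lonely vectors. By symmetry, $(m,\dots,m)$ is lonely with probability at most $(4sK+1)^k/m^s$.

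Fix the lists $I_i=(e_{i,1},\dots,e_{i,m-1})$ so that the conditional probability obeys the same bound. The tuple $(e_{1,m},\dots,e_{s,m})$ still has distribution $\nu$. If $(m,\dots,m)$ is not lonely, cancelling the common terms of two equal sums gives (9) for this tuple. □

**Theorem 7.** *Let $0<p<1$, let $n$ be large in terms of $p$, and let $1\le\alpha\le L$. Then*
$$k_p(n,\alpha)\ge c_p\,\frac L{\ln L}\Big(\frac L{\alpha\ln L}\Big)^\kappa .$$

*Proof.* Set
$$m=\lfloor n/3\rfloor,\quad\Delta=\lceil L^{2\kappa+2}\rceil,\quad D=\Big\lfloor\frac{\ln m}{4\ln\Delta}\Big\rfloor,\quad s=\big\lfloor(8^{-1/p}D/\alpha)^\kappa\big\rfloor .$$
Then $D=\Theta_p(L/\ln L)$, $D\le L$, and $s\le L^\kappa$.

If $s=0$, it suffices to prove the bound $\Omega_p(L/\ln L)$. Embed $n$ points at mutual distance $1$ in dimension $k$ with distortion $\alpha$. The open balls of radius $2^{-1/p}$ around their images are disjoint and lie in a ball of radius $(\alpha^p+1/2)^{1/p}$. Comparing volumes gives $n\le(2\alpha^p+1)^{k/p}$, as required.

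Now assume $s\ge1$, and put
$$K=\lceil L^{(\kappa+1)/p+2}\rceil,\qquad k=\Big\lfloor\frac{sL}{2\ln(4sK+1)}\Big\rfloor .$$
Then $k=\Theta_p(sL/\ln L)$ and $k\le L^{\kappa+1}$. Consequently
$$k^{1/p}\alpha D\le K,\qquad(4sK+1)^k\le n^{s/2}\le m^s/4. \tag{10}$$
We construct a metric with no embedding of distortion $\alpha$ in dimension $k$. This also rules out smaller dimensions, since coordinates can be added by an $\ell_p$ sum.

*The metric.* Take base vertices $[m]$, terminals $x_a,y_a$ for $a\in[m]$, and isolated vertices to reach a total of $n$. All pairs below are independent and uniform in $\Omega$.

- For each $i\in[s]$, draw a list of $m\Delta$ pairs and join the two vertices of each pair. Let $\nu_i$ be the empirical distribution of this list, and let $\nu=\nu_1\times\dots\times\nu_s$.
- For each $a\in[m]$, draw $\Delta$ *blocks* in $\Omega^s$. For every pair $(u,u')$ in these blocks, join $x_a$ to $u$ and $y_a$ to $u'$.

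Let $d$ be the minimum of $D$ and the graph distance. We claim that with probability $1-o(1)$:

(a) $d(x_a,y_a)=D$ for at least three quarters of the indices $a$;

(b) every test $\mathcal T$ contains at least a fraction $\nu(\mathcal T)-1/4$ of the $m\Delta$ blocks.

For (a), each terminal has degree at most $s\Delta$, and the number of times a base vertex is drawn is binomial with mean $4s\Delta$. By the Chernoff bound, all degrees are at most $\Delta^2$ with probability $1-o(1)$.

Fix $a$, and condition on everything except the neighbors of $y_a$. Suppose the graph without $x_a,y_a$ has degrees at most $\Delta^2$. In that graph, at most $s\Delta\cdot\Delta^{2D+2}$ vertices are within distance $D$ of a neighbor of $x_a$. The probability that one of the $s\Delta$ draws for $y_a$ is among them is at most $\Delta^{2D+6}/m\le\Delta^6/\sqrt m=o(1)$. Markov's inequality now gives (a).

For (b), fix a test $\mathcal T$, and let $\mu$ be its density in $\Omega^s$. The variable $\nu(\mathcal T)$ has mean $\mu$. It depends on $sm\Delta$ independent pairs, each of which can change it by at most $1/(m\Delta)$. By the bounded differences inequality (McDiarmid 1989), it exceeds $\mu+1/8$ with probability at most $e^{-m\Delta/(32s)}$. By the same inequality, the fraction of blocks in $\mathcal T$ is below $\mu-1/8$ with probability at most $e^{-m\Delta/32}$. The number of tests is at most
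$$(2K+1)^{km}m^{2sm}\le e^{3msL}.$$
Since $\Delta\ge s^2L^2$, a union bound proves (b). Fix a graph satisfying (a) and (b).

*Rounding.* Suppose $f$ maps this metric to a $k$-dimensional $p$-normed space with $d(x,y)\le\|f(x)-f(y)\|\le\alpha d(x,y)$. Translate so that one vertex maps to $0$. Choose a basis of unit vectors whose determinant has maximal absolute value. In this basis, Cramer's rule and the $p$-triangle inequality give
$$|u|_\infty\le\|u\|\le k^{1/p}|u|_\infty .$$
For each base vertex $u$, let $h(u)=\lfloor k^{1/p}f(u)\rfloor$, rounded coordinatewise. By (10), $h$ takes values in $\{-K,\dots,K\}^k$. Each rounding error $f(u)-k^{-1/p}h(u)$ has norm at most $1$.

*A short combination.* By Lemma 6 and (10), there are lists $I$, consisting of joined pairs, with $\nu(\mathcal T(h,I))\ge3/4$. By (b), at least half of all blocks lie in this test. By (a), one such block $((u_i,u_i'))_{i\le s}$ belongs to an index $a$ with $d(x_a,y_a)=D$.

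Take $J$ and $e_i'=(v_i,v_i')$ as in (9), and put $t=|J|$. Then
$$t\big(f(x_a)-f(y_a)\big)=\sum_{i\in J}\big(f(x_a)-f(u_i)\big)+\sum_{i\in J}\big(f(u_i')-f(y_a)\big)+\sum_{i\in J}\big(f(v_i)-f(v_i')\big)+\xi,$$
where, by (9), $\xi$ is a signed sum of $4t$ rounding errors. The right side is a sum of $7t$ vectors of norm at most $\alpha$, so $tD\le(7t)^{1/p}\alpha$. Since $1\le t\le s$,
$$D\le7^{1/p}\alpha\,s^{1/\kappa}\le(7/8)^{1/p}D,$$
a contradiction. □

Theorems 5 and 7 together prove (1).

### Consequences for Hashing

Suppose a regular graph with second normalized eigenvalue at most $1/2$ is mapped into a normed space of dimension at least $2$. If edges have length at most $1$ and the average distance between vertices is $\Omega(c)$, then the dimension is $e^{\Omega(c)}$ (Naor 2021, inequality (14)). This is why data in a low dimensional normed space admit useful partitions. For every $p<1$, dimension polynomial in $c$ is enough.

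**Theorem 8.** *Let $0<p<1$, $c\ge1$ and $N\ge2$. There are a regular multigraph, with nontrivial normalized eigenvalues at most $1/N$ in absolute value, and a map $f$ from its vertices to a $p$-normed space of dimension*
$$O_p\big(c^{\,p(2-p)/(1-p)}\log N\big)$$
*such that edges have length at most $1$, and two independent uniform vertices are mapped within distance $c$ with probability at most $N^{-2}$.*

*Consequently, suppose a random hash function on this space makes pairs within distance $1$ collide with probability at least $P_1$, and pairs beyond distance $c$ with probability at most $P_2$. Then $P_1\le P_2+2/N$.*

*Proof.* For every large $n$ there is a $20$-regular graph on $n$ vertices with nontrivial normalized eigenvalues at most $1/2$ in absolute value (Friedman 2008). Take its $\lceil\log_2N\rceil$-th power, which has degree $Q=N^{O(1)}$. Choose $n\ge N^2Q^{(2c)^p+1}$ with $\ln n=O(c^p\log N)$.

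Give the vertices the auxiliary metric in which all nonzero distances equal $2$. For this metric $\|g\|_T=|g|_1$, so Lemma 4 applies to $\psi(x)=\delta_x$ with $\sigma=1$. Use it with $s=\lceil(44c)^\kappa\rceil$ to obtain $f$. The dimension $O(s\ln n)$ is as stated. Define
$$\|w\|=\min\Big\{|\lambda|_p\ :\ w=\sum_{e=(u,v)}\lambda_e\big(f(u)-f(v)\big)\Big\},$$
where the sum is over adjacent pairs only. The graph is connected, so this $p$-norm is defined on all differences $f(x)-f(y)$. Edges have length at most $1$.

Suppose $x\ne y$ and $f(x)-f(y)$ has such a representation with $|\lambda|_p\le c$. By Lemma 4 and (8),
$$\Big|\delta_x-\delta_y-\sum_{e=(u,v)\in H}\lambda_e(\delta_u-\delta_v)\Big|_1\le22\,c\,s^{-1/\kappa}\le\frac12 .$$
Let $R$ be the graph distance from $x$ to $y$. For each integer $0\le r<R$, sum the entries of this vector over the graph ball of radius $r$ around $x$. This shows that the edges crossing the boundary of the ball have $\sum|\lambda_e|\ge1/2$, and hence $\sum|\lambda_e|^p\ge2^{-p}$. These $R$ edge sets are disjoint, so $R\le(2c)^p$. For each $x$, at most $Q^{(2c)^p+1}\le n/N^2$ vertices are that close in the graph.

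Finally, fix a hash function whose buckets contain fractions $\mu_b$ of the vertices. By the eigenvalue bound, a random edge stays inside a bucket with probability at most $\sum_b\mu_b^2+1/N$. The sum $\sum_b\mu_b^2$ is the collision probability of two independent vertices. Averaging over the hash function gives $P_1\le P_2+N^{-2}+1/N$. □

The usual query cost of locality sensitive hashing on $N$ points is $(1+NP_2)/P_1$, which here is at least $N/2$. The proof uses only the two average collision probabilities, so it also covers hash functions designed for the distribution of the data.

## Conclusions

We determined the dimension needed to represent all $n$-point metrics in $p$-normed spaces, for every fixed $p<1$ and every distortion up to $\log n$, within powers of $\log\log n$. Landmarks, a random projection and an $\ell_p$ ball represent any finite metric exactly in $O((\log n)^{1/(1-p)})$ dimensions, and no method achieves a smaller exponent. This is a statement about geometry and does not provide a fast index. The ball depends on the data and has $O(n^2)$ generators, and Theorem 8 shows that balls of this kind can defeat hashing. It remains open to remove the $\log\log n$ factors from the lower bound in (1), and to find the best approximation factor for sublinear search in general $p$-normed spaces.

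## References

Albiac, F.; Ansorena, J. L.; Cúth, M.; and Doucha, M. 2020. Lipschitz free $p$-spaces for $0<p<1$. *Israel J. Math.* 240.

Altschuler, D. J., and Tikhomirov, K. 2025. Metric dimension reduction modulus for superlogarithmic distortion. arXiv:2507.02785.

Andoni, A.; Naor, A.; Nikolov, A.; Razenshteyn, I.; and Waingarten, E. 2018. Data-dependent hashing via nonlinear spectral gaps. In *STOC*.

Arias-de-Reyna, J., and Rodríguez-Piazza, L. 1992. Finite metric spaces needing high dimension for Lipschitz embeddings in Banach spaces. *Israel J. Math.* 79.

Backurs, A.; Indyk, P.; Price, E.; Razenshteyn, I.; and Woodruff, D. P. 2015. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076.

Bourgain, J. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52.

Calinescu, G.; Karloff, H.; and Rabani, Y. 2001. Approximation algorithms for the 0-extension problem. In *SODA*.

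Candès, E., and Tao, T. 2005. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.

Chartrand, R. 2007. Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Process. Lett.* 14.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Fakcharoenphol, J.; Rao, S.; and Talwar, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69.

Foucart, S.; Pajor, A.; Rauhut, H.; and Ullrich, T. 2010. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26.

Friedman, J. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Indyk, P., and Price, E. 2011. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In *STOC*.

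Johnson, W. B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.

Johnson, W. B.; Lindenstrauss, J.; and Schechtman, G. 1987. On Lipschitz embedding of finite metric spaces in low dimensional normed spaces. In *Geometrical Aspects of Functional Analysis*.

Krauthgamer, R.; Lee, J. R.; Mendel, M.; and Naor, A. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.* 15.

Lee, J. R., and Naor, A. 2005. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.

Lin, Y.; Jin, R.; Cai, D.; and He, X. 2012. Random projection with filtering for nearly duplicate search. In *AAAI*.

Littlestone, N., and Warmuth, M. 1986. Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Matoušek, J. 1996. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* 93.

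McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Naor, A. 2018. Metric dimension reduction: A snapshot of the Ribe program. In *Proc. ICM*. arXiv:1809.02376.

Naor, A. 2021. An average John theorem. *Geom. Topol.* 25. arXiv:1905.01280.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*.
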